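# A Sharp Coordination Threshold for Reduced-Communication Diffusion LMS at Small Step-Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**: In reduced-communication diffusion least mean-square (RC-DLMS) estimation, each node combines its intermediate estimate with those of a limited number of neighbors. We determine how far this algorithm can be improved by any data-independent choice of neighbors and convex weights, when the nodes coordinate their choices only through a shared signal with $T$ values. We assume a fixed network, independent data, proportional regressor covariances, and step-sizes proportional to a small parameter $\mu$. The least excess of the mean-square deviation over the first-order centralized optimum has exact order $\mu^2$ if $T$ reaches a combinatorial threshold, and exact order $\mu^{5/3}$ otherwise. With one consulted neighbor, the order $\mu^2$ is attainable if and only if the network has a spanning closed walk that visits each node at most $T$ times. Uncoordinated round-robin selection always achieves $O(\mu^{5/3})$. On star networks with identical nodes and one consulted neighbor, it is optimal among independent stationary schedules, including the leading constant.

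## 1. Introduction

Diffusion strategies let the nodes of a network estimate a common parameter vector by alternating local adaptation with neighborhood averaging [2]. With suitable weights, the steady-state mean-square deviation (MSD) of the diffusion least mean-square (DLMS) algorithm matches that of a centralized filter to first order in the step-size [3].

However, a node may be unable to listen to all its neighbors at every iteration. In the RC-DLMS algorithm of Arablouei, Werner, Doğançay, and Huang [1], each node draws a fixed number of neighbors at random, independently of the other nodes. The analysis in [1] gives the MSD of this rule for given weights. It leaves open how much a better rule could gain at the same communication cost, and how much is lost because the nodes choose separately.

Several works address related questions. Probabilistic and single-link diffusion algorithms are studied in [4] and [5]. In [6], random asynchronous events are shown to degrade the MSD at first order. For averaging with updates that are independent over time, [7] and [8] give upper bounds on the error of the consensus value. These works contain the idea, which we use, that smaller weights give better accuracy at the price of slower mixing. In [9], matching bounds for the Push-Pull algorithm on a given periodic network show that time variation can reduce the gain from cooperation. The digraphs that admit balanced weights, and their decompositions into cycles, are treated in [10], from which we take the construction of balanced weights. To our knowledge, no earlier work gives the optimal MSD order over all schedules with limited coordination and arbitrary dependence over time.

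In this paper, we find that order for a fixed network and small step-sizes, assuming independent data and proportional regressor covariances. For every graph, every communication budget, and every size $T$ of the shared signal, the optimal excess MSD is either $\Theta(\mu^2)$ or $\Theta(\mu^{5/3})$, and we identify which case holds. With one consulted neighbor, the criterion is the existence of a $T$-walk in the sense of Jackson and Wormald [11]. In the same setting, on at least three nodes, the rule of [1] has excess $\Omega(\mu^{3/2})$ for all weights. Finally, we compute the optimal leading constant on stars with identical nodes and independent stationary schedules.

## 2. Algorithm description

*2.1. Diffusion with a consultation budget*

Consider a connected undirected graph with $K\ge2$ nodes. Node $k$ has open neighborhood $\mathcal N_k$, degree $d_k$, and an integer budget $1\le m_k\le d_k$. It observes $\mathbf x_{k,n}\in\mathbb R^L$ and $y_{k,n}=\mathbf x_{k,n}^T\mathbf h+v_{k,n}$. Starting from a deterministic estimate, it computes

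$$\mathbf z_{k,n}=\mathbf w_{k,n-1}+\mu_k\mathbf x_{k,n}(y_{k,n}-\mathbf x_{k,n}^T\mathbf w_{k,n-1}),\tag{1}$$

$$\mathbf w_{k,n}=\sum_l b_{k,l,n}\mathbf z_{l,n}.\tag{2}$$

The matrix $\mathbf B_n=[b_{k,l,n}]$ is *admissible* if it is nonnegative, its rows sum to one, and row $k$ has at most $m_k$ nonzero off-diagonal entries, all in $\mathcal N_k$. A *schedule* is a random sequence of admissible matrices that is independent of the data. It may depend on the step-sizes and on the data statistics.

In the RC-DLMS algorithm, node $k$ draws a uniformly random set of $m_k$ neighbors, independently over nodes and iterations. It gives a fixed weight $c_{k,l}$ to each drawn neighbor $l$ and keeps the remaining weight for itself.

*2.2. Limited coordination*

We call a schedule *$T$-coordinated* if there are distributions $Q_1,\dots,Q_T$ on admissible matrices, each with independent rows, such that the distribution of every $\mathbf B_n$ is a mixture of them. The mixture weights may vary with $n$, and the dependence over time is unrestricted. This describes nodes that see a common signal with $T$ values, such as a counter modulo $T$, and otherwise choose separately.

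*R1*: A schedule whose $K$ row sequences are stationary and mutually independent is 1-coordinated. This includes the RC-DLMS algorithm. It also includes arbitrary periodic local rules with independent uniform starting positions, which models unknown clock offsets as in [12].

*2.3. Two periodic schedules*

An *arc* is an ordered pair $(k,l)$ with $l\in\mathcal N_k$. A *pattern* is a set of arcs such that at most $m_k$ of them leave node $k$ and each of them lies on a directed cycle of the set. Cycles of length two are allowed. Define

$$\tau=\text{the least number of patterns whose union connects all }K\text{ nodes}.$$

The two arcs of a link form a pattern, so $\tau\le K-1$.

Let $\boldsymbol\pi$ be the positive probability row vector specified in Section 3.1. We use two schedules of the form $\mathbf B_n=\mathbf I+\varepsilon\boldsymbol\Gamma_n$, where $\varepsilon>0$ is small and $\boldsymbol\Gamma_n$ has zero row sums.

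In the *round-robin schedule*, node $k$ cycles through its neighbors, consulting one per iteration. The corresponding entry of $\boldsymbol\Gamma_n$ is $d_k/\pi_k$. With independent uniform starting positions, this schedule is 1-coordinated.

For the *balanced schedule*, take $\tau$ patterns with connected union. For each arc of pattern $j$, choose a cycle of that pattern through it, and let $F^{(j)}_{k,l}$ count the chosen cycles that use $(k,l)$. When $n\equiv j\pmod\tau$, the off-diagonal entries of $\boldsymbol\Gamma_n$ are $F^{(j)}_{k,l}/\pi_k$. This schedule is $\tau$-coordinated and satisfies $\boldsymbol\pi\boldsymbol\Gamma_n=\mathbf0$ for all $n$.

For both schedules, the sum $\boldsymbol\Gamma$ of the $\boldsymbol\Gamma_n$ over a common period $P$ is irreducible and satisfies $\boldsymbol\pi\boldsymbol\Gamma=\mathbf0$. For round-robin, this holds because $\pi_k\Gamma_{k,l}=P$ on every arc.

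## 3. Performance analysis

*3.1. Assumptions*

*A1*: The regressors are independent over nodes and time, have uniformly bounded fourth moments, and satisfy $E[\mathbf x_{k,n}\mathbf x_{k,n}^T]=\mathbf R_k$.

*A2*: The noises are independent over nodes and time and independent of the regressors. They have zero mean and variances $\zeta_k^2>0$.

*A3*: We have $\mathbf R_k=r_k\mathbf R$ and $\mu_k=\mu\nu_k$, where $r_k,\nu_k>0$ are fixed and $\mathbf R$ has eigenvalues $\lambda_1,\dots,\lambda_L>0$.

Throughout, $\mu$ is sufficiently small. The positive constants $c$ and $C$ may change from line to line. They and the constants in $O(\cdot)$ may depend on the network and on the quantities in *A1–A3*, but not on $\mu$, time, or the schedule. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices.

The network MSD and its steady-state value are

$$\eta_n=\frac1K\sum_kE\|\mathbf w_{k,n}-\mathbf h\|^2,\qquad \eta=\limsup_{n\to\infty}\eta_n.$$

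Define

$$\alpha(\mathbf p)=\sum_k\nu_kr_kp_k,\qquad \beta(\mathbf p)=\sum_k\nu_k^2r_k\zeta_k^2p_k^2.$$

Let $\boldsymbol\pi$ minimize $\beta/\alpha$ over probability vectors, let $\rho$ be the minimum, and set

$$\eta_{\rm c}=\mu L\rho/2.$$

This is the first-order MSD of a fusion center that combines all intermediate estimates with the best fixed weights. For identical nodes with $\nu_k=1$, it equals $\mu L\zeta^2/(2K)$.

The function $\beta-\rho\alpha$ is nonnegative on the simplex and vanishes at $\boldsymbol\pi$. If $\pi_l=0$, its derivative at $\boldsymbol\pi$ toward the $l$th vertex would be $-\rho\nu_lr_l-\beta(\boldsymbol\pi)<0$. Hence $\boldsymbol\pi$ is positive. Expanding the quadratic about this interior minimum gives

$$\beta(\mathbf p)=\rho\,\alpha(\mathbf p)+\beta(\mathbf p-\boldsymbol\pi)\tag{3}$$

for every probability vector $\mathbf p$.

*3.2. Network update equation*

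With $\check{\mathbf w}_{k,n}=\mathbf w_{k,n}-\mathbf h$, equations (1) and (2) become

$$\check{\mathbf w}_{k,n}=\sum_lb_{k,l,n}\big[(\mathbf I-\mu_l\mathbf R_l)\check{\mathbf w}_{l,n-1}+\mu_l\boldsymbol\xi_{l,n}\big],\tag{4}$$

where $\boldsymbol\xi_{l,n}=\mathbf x_{l,n}v_{l,n}+(\mathbf R_l-\mathbf x_{l,n}\mathbf x_{l,n}^T)\check{\mathbf w}_{l,n-1}$.

Fix a node $k$, an eigenvalue $\lambda_i$, and a time $n$. Let $\mathbf q_0$ be row $k$ of $\mathbf B_n$. With $\mathbf B_0=\mathbf I$, define

$$\mathbf q_{t+1}=\mathbf q_t(\mathbf I-\mu\lambda_i\operatorname{diag}\{\nu_lr_l\})\mathbf B_{n-t-1},\qquad 0\le t<n.$$

Along the $i$th eigenvector of $\mathbf R$, entry $l$ of $\mathbf q_t$ is the coefficient of $\mu_l\boldsymbol\xi_{l,n-t}$ in $\check{\mathbf w}_{k,n}$. Suppressing $k$, $i$, and $n$, write

$$s_t=\sum_lq_{t,l},\qquad\mathbf p_t=\mathbf q_t/s_t,\qquad \mathbf u_t=\mathbf p_t-\boldsymbol\pi,\qquad\mathbf A_t=\mathbf B_{n-t-1}-\mathbf I.$$

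Then $s_0=1$ and $s_{t+1}=(1-\gamma_t)s_t$, where $\gamma_t=\mu\lambda_i\alpha(\mathbf p_t)=\Theta(\mu)$. Thus $e^{-C\mu t}\le s_t\le e^{-c\mu t}$. Moreover, $\mathbf p_{t+1}=\mathbf p_t\mathbf B_{n-t-1}+O(\mu)$, that is,

$$\mathbf u_{t+1}=\mathbf u_t+\boldsymbol\pi\mathbf A_t+\mathbf u_t\mathbf A_t+O(\mu).\tag{5}$$

*3.3. Variance relation*

The effect of the schedule is captured by

$$\Delta_n=\frac\mu K\sum_{k,i}\lambda_i\sum_{t<n}E[s_t^2\beta(\mathbf u_t)],$$

which satisfies $0\le\Delta_n\le C$.

*Lemma 1*: For every schedule and all sufficiently large $n$,

$$\mu\Delta_n+c\mu^2\le\eta_n-\eta_{\rm c}\le\mu\Delta_n+C\mu^2.\tag{6}$$

*Proof*: Condition on the whole schedule, and let $a_n=\max_kE\|\check{\mathbf w}_{k,n}\|^2$. Given the past data, the $\boldsymbol\xi_{l,n}$ have zero mean and are independent over $l$. They are therefore uncorrelated over nodes and time. The two terms of $\boldsymbol\xi_{l,n}$ are also uncorrelated, so its covariance lies between $\zeta_l^2\mathbf R_l$ and $\zeta_l^2\mathbf R_l+Ca_{n-1}\mathbf I$.

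Convexity in (4) gives $a_n\le(1-c\mu)a_{n-1}+C\mu^2$. Hence $a_n\le C\mu+(1-c\mu)^na_0$, uniformly in the schedule. Unrolling (4) and removing the conditioning yields $V_n\le\eta_n\le(1+C\mu)V_n+o(1)$ as $n\to\infty$, where

$$V_n=\frac{\mu^2}K\sum_{k,i}\lambda_i\sum_{t<n}E[s_t^2\beta(\mathbf p_t)].$$

Since $s_t^2-s_{t+1}^2=s_t^2(2\gamma_t-\gamma_t^2)$, we have for large $n$

$$2\sum_{t<n}s_t^2\gamma_t=1-s_n^2+\sum_{t<n}s_t^2\gamma_t^2=1+\Theta(\mu).$$

Substituting (3) into $V_n$ now gives $V_n=\eta_{\rm c}+\mu\Delta_n+\Theta(\mu^2)$. As $V_n=O(\mu)$, (6) follows. ∎

*3.4. Lower bounds*

Fix $\mu$ and a schedule. For a bounded random sequence $X_n$, let $\langle X_n\rangle$ be the limit of $N^{-1}\sum_{n\le N}E[X_n]$. We take the limit along one subsequence of $N$ on which it exists for all of the countably many sequences used below. This average is invariant under time shifts and obeys Jensen's inequality. Define

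$$\Delta=\langle\Delta_n\rangle+\mu,\qquad\delta^2=\langle\|\boldsymbol\pi(\mathbf B_n-\mathbf I)\|^2\rangle,\qquad\varphi(S)=\sum_{k\in S,\,l\notin S}\langle b_{k,l,n}\rangle.$$

By (6), and because $s_t\ge c$ for $t\le1/\mu$, we have for every $k$ and $i$

$$\eta-\eta_{\rm c}\ge c\mu\Delta,\qquad\mu\sum_{t\le1/\mu}\langle\|\mathbf u_t\|^2\rangle\le C\Delta.\tag{7}$$

A small excess requires both a small imbalance $\delta$ and enough weight across every cut.

*Lemma 2*: For every schedule and every nonempty proper set $S$ of nodes,

$$\delta^2\le C\Delta,\qquad \Delta\,(\varphi(S)+\mu)\ge c\mu.\tag{8}$$

*Proof*: By (5), $\|\boldsymbol\pi\mathbf A_t\|^2\le C(\|\mathbf u_t\|^2+\|\mathbf u_{t+1}\|^2+\mu^2)$. Averaging over $t<\lfloor1/\mu\rfloor$ and using (7) proves the first inequality.

For the second, take $k\in S$ and put $\kappa=\sum_{l\notin S}\pi_l\ge c$. In each step, the mass of $\mathbf p_t$ outside $S$ grows by at most $C\mu$ plus the total weight leaving $S$. Thus, for some constant $C_1\ge1$,

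$$\Big\langle\sum_{l\notin S}p_{t,l}\Big\rangle\le C_1(t+1)(\varphi(S)+\mu).$$

Let $t_*=\kappa/[2C_1(\varphi(S)+\mu)]\le1/\mu$. For $t+1\le t_*$, the mean mass outside $S$ is at most $\kappa/2$, so $\langle\|\mathbf u_t\|^2\rangle\ge c$. By (7), $\Delta\ge c\mu\lfloor t_*\rfloor$. Since also $\Delta\ge\mu$, we obtain $\Delta\ge c\mu t_*$. ∎

These two requirements conflict when $T<\tau$.

*Lemma 3*: If $T<\tau$, every $T$-coordinated schedule has a nonempty proper set $S$ with $\varphi(S)\le C\delta$.

*Proof*: Let $\mathbf B$ have distribution $Q_j$, and put $\delta_j^2=E\|\boldsymbol\pi(\mathbf B-\mathbf I)\|^2$. Independence of the rows gives

$$\delta_j^2=\|\boldsymbol\pi(E\mathbf B-\mathbf I)\|^2+\sum_{k,l}\operatorname{Var}(\pi_kb_{k,l}).\tag{9}$$

Regard $f_{k,l}=\pi_kE[b_{k,l}]$ as a flow on the arc $(k,l)$. By the first term of (9), the inflow and outflow of each node differ by at most $\delta_j$.

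Call an arc *heavy* if its flow exceeds $\delta_j$. Suppose that $m_k+1$ heavy arcs leave node $k$. In every realization, one of them has zero weight. Their variances in (9) then sum to at least the smallest of their squared flows, which exceeds $\delta_j^2$. This contradicts (9). Therefore, the heavy arcs that lie on cycles of heavy arcs form a pattern $H_j$.

Consider a heavy arc $(k,l)\notin H_j$. Let $U$ be the set of nodes reachable from $l$ along heavy arcs, including $l$. Then $k\notin U$, and no heavy arc leaves $U$. The flow out of $U$ is at most $K^2\delta_j$, so the flow into $U$ is at most $(K^2+K)\delta_j$. Hence every arc outside $H_j$, heavy or not, has $f_{k,l}\le(K^2+K)\delta_j$.

Since $T<\tau$, the union of $H_1,\dots,H_T$ does not connect all nodes. Let $S$ be one of its components. Under each $Q_j$, the expected weight leaving $S$ is at most $C\delta_j$. Averaging over the mixture and over time, Jensen's inequality gives $\varphi(S)\le C\delta$. ∎

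*3.5. Upper bounds*

*Lemma 4*: There is a constant $\varepsilon_0>0$ such that the following holds for $\mu\le\varepsilon\le\varepsilon_0$. The balanced schedule has $\Delta_n\le C\mu/\varepsilon$. The round-robin schedule has $\Delta_n\le C(\varepsilon^2+\mu/\varepsilon)$ for all starting positions.

*Proof*: Put $\|\mathbf u\|_\pi^2=\sum_lu_l^2/\pi_l$. If the entries of $\mathbf u$ sum to zero, then

$$\sum_l\frac{(\mathbf u\boldsymbol\Gamma)_lu_l}{\pi_l}=-\frac12\sum_{k\ne l}\pi_k\Gamma_{k,l}\Big(\frac{u_k}{\pi_k}-\frac{u_l}{\pi_l}\Big)^2\le-c\|\mathbf u\|_\pi^2.$$

The identity uses $\boldsymbol\Gamma\mathbf1=\mathbf0$ and $\boldsymbol\pi\boldsymbol\Gamma=\mathbf0$, and the inequality uses irreducibility. Any product $\mathbf W$ of $P$ consecutive matrices equals $\mathbf I+\varepsilon\boldsymbol\Gamma+O(\varepsilon^2)$. For small $\varepsilon_0$ and such $\mathbf u$, it follows that

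$$\|\mathbf u\mathbf W\|_\pi\le(1-c\varepsilon)\|\mathbf u\|_\pi.\tag{10}$$

By (5), $\mathbf u_{t+P}=\mathbf u_t\mathbf W+(\boldsymbol\pi\mathbf W-\boldsymbol\pi)+O(\mu)$. The middle term is $O(\varepsilon^2)$ for round-robin and zero for the balanced schedule. Therefore,

$$\|\mathbf u_t\|\le C(e^{-c\varepsilon t}+\varepsilon+\mu/\varepsilon),$$

where the summand $\varepsilon$ is absent for the balanced schedule. Substituting this into $\Delta_n$ proves both claims. ∎

*3.6. Optimal steady-state mean-square deviation*

Combining these bounds gives the main result.

*Theorem 1*: Assume *A1–A3*, and fix the graph, the budgets, and $T\ge1$. As $\mu\to0$,

$$\inf_{T\text{-coordinated schedules}}(\eta-\eta_{\rm c})=\begin{cases}\Theta(\mu^2)&\text{if }T\ge\tau,\\ \Theta(\mu^{5/3})&\text{if }T<\tau.\end{cases}$$

The first order is attained by the balanced schedule with $\varepsilon=\varepsilon_0$. The second is attained by the round-robin schedule with $\varepsilon=\mu^{1/3}$.

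*Proof*: Lemmas 1 and 4 give both upper bounds, and Lemma 1 gives the lower bound $c\mu^2$. If $T<\tau$, Lemmas 2 and 3 give

$$c\mu\le\Delta(\varphi(S)+\mu)\le C\Delta(\delta+\mu)\le C\Delta^{3/2},$$

where we used $\mu\le\Delta^{1/2}$. Hence $\Delta\ge c\mu^{2/3}$, and (7) completes the proof. ∎

Below the threshold, neither the shared signal nor larger budgets improve on the order achieved with one neighbor and no coordination. The random selection of [1] falls short of this order.

*Proposition 1*: Assume *A1–A3*, and suppose that every link has an endpoint $k$ with $m_k<d_k$. This holds, for example, if $K\ge3$ and all $m_k=1$. Then the RC-DLMS algorithm has $\eta-\eta_{\rm c}\ge c\mu^{3/2}$ for all weights $c_{k,l}$, even if they depend on $\mu$.

*Proof*: Equation (9) holds with $\delta_j=\delta$. If $m_k<d_k$, then $\operatorname{Var}(b_{k,l,n})\ge c\,c_{k,l}^2$ for $l\in\mathcal N_k$, so $c_{k,l}\le C\delta$. Any other node has only neighbors of this kind. Its inflow, and hence its outflow, is $O(\delta)$. Thus $\|\mathbf A_t\|\le C\delta$ in every realization.

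Put $\bar{\mathbf a}=\boldsymbol\pi E[\mathbf A_t]$. Averaging (5) over $t<\lfloor1/\mu\rfloor$ and using (7) gives $\|\bar{\mathbf a}\|\le C(\mu+\delta\sqrt\Delta)$. Since $\mathbf A_t$ is independent of $\mathbf u_t$, squaring (5) gives

$$\langle\|\mathbf u_{t+1}\|^2-\|\mathbf u_t\|^2\rangle\ge\tfrac12\delta^2-2\|\bar{\mathbf a}\|\langle\|\mathbf u_t\|\rangle-C\delta\langle\|\mathbf u_t\|^2\rangle-C\mu.$$

Averaged over the same range, the left side telescopes to $O(\mu)$. Hence $\delta^2\le C(\mu+\delta\Delta)$, which implies $\delta\le C(\sqrt\mu+\Delta)$. Every $S$ has $\varphi(S)\le C\delta$, so (8) gives $\Delta(\sqrt\mu+\Delta)\ge c\mu$. Thus $\Delta\ge c\sqrt\mu$, and (7) applies. ∎

These exponents limit the speed of adaptation, whose time constant has order $1/\mu$. For the MSD to be within a factor $1+\epsilon$ of $\eta_{\rm c}$, the required time constant has order $\epsilon^{-1}$ when $T\ge\tau$ and $\epsilon^{-3/2}$ when $T<\tau$. In the setting of Proposition 1, the RC-DLMS algorithm needs order at least $\epsilon^{-2}$.

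## 4. Examples

*4.1. One consulted neighbor*

A *$T$-walk* is a closed walk that visits every node at least once and at most $T$ times [11]. For $K\ge3$, a 1-walk is a Hamiltonian cycle.

*Corollary 1*: Assume *A1–A3* and $m_k=1$ for all $k$. The optimal excess in Theorem 1 is $\Theta(\mu^2)$ if the graph has a $T$-walk, and $\Theta(\mu^{5/3})$ otherwise.

*Proof*: A pattern is now a union of node-disjoint directed cycles. If $T$ patterns connect the graph, their arcs, counted with multiplicity, form a connected digraph in which each node has equal in-degree and out-degree, at most $T$. An Euler tour of this digraph is a $T$-walk.

Conversely, form the matrix that counts the traversals of each arc by a $T$-walk. Add diagonal entries to make all row and column sums equal to $T$. By König's theorem, the result is a sum of $T$ permutation matrices. Their off-diagonal parts are patterns with connected union. ∎

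Thus, for $K\ge3$, uncoordinated nodes can attain the order $\mu^2$ exactly on Hamiltonian graphs. Facts about closed walks give further consequences.

- Every 3-connected planar graph has a 2-walk [13]. Sharing the parity of the iteration number suffices on these networks.
- Every connected graph without an induced star with $T+1$ leaves has a $T$-walk [11, Theorem 3.1]. If nodes in the plane are linked exactly when they lie within a common range, then two of any six neighbors of a node are linked. A counter modulo five therefore suffices, whatever the network size.
- On a tree, a spanning closed walk must cross every link in both directions, and once in each direction is enough. Hence $\tau$ is the maximum degree.
- For each fixed $T$, deciding whether the order $\mu^2$ is attainable is NP-complete. Indeed, attach $T-1$ leaves to every node of a connected graph on at least three nodes. The new graph has a $T$-walk if and only if the original is Hamiltonian (see also [11]).

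*4.2. The optimal constant on stars*

*Theorem 2*: Assume *A1–A3* on a star with $d\ge2$ leaves, with $m_k=\nu_k=r_k=1$ and $\zeta_k=\zeta$. Let $\bar\lambda=\operatorname{tr}\{\mathbf R\}/L$. Over schedules whose row sequences are stationary and mutually independent,

$$\inf\frac{\eta-\eta_{\rm c}}{\eta_{\rm c}}=(1+o(1))\,\frac d{d+1}\Big(\frac{9d^2(d^2-1)}{16}\Big)^{1/3}(\mu\bar\lambda)^{2/3}\qquad(\mu\to0).$$

Round-robin attains this value when each leaf gives the hub the weight $f=[6d\mu\bar\lambda/(d^2-1)]^{1/3}$ and the hub gives the consulted leaf the weight $df$.

*Proof*: Label the hub $0$, and put $\varepsilon=\mu^{1/3}$ and $\mathbf J=\mathbf1\mathbf1^T/K$. Define

$$\mathbf U_t=\mathbf B_n\cdots\mathbf B_{n-t}-\mathbf J,\qquad g_t=E\|\mathbf U_t\|^2,\qquad\boldsymbol\sigma_t=\mathbf1^T\mathbf U_t.$$

By stationarity, $g_t$ does not depend on $n>t$. Since $\boldsymbol\pi$ is uniform and the rows of $\mathbf U_t$ are the vectors $\mathbf u_t$, Lemma 1 gives

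$$\frac{\eta-\eta_{\rm c}}{\eta_{\rm c}}=\sum_{t\ge0}\omega_tg_t+O(\mu),\qquad\omega_t=\frac{2\mu}L\sum_i\lambda_i(1-\mu\lambda_i)^{2t}.\tag{11}$$

Here $\sum_t\omega_t=1+O(\mu)$. We also have $g_t\ge E\|\boldsymbol\sigma_t\|^2/K$ and

$$\boldsymbol\sigma_{t+1}=\boldsymbol\sigma_t+\mathbf1^T\mathbf A_t+\boldsymbol\sigma_t\mathbf A_t.\tag{12}$$

By Lemma 4, it suffices to consider schedules for which (11), and hence $\Delta$, is $O(\varepsilon^2)$. These include the stated round-robin schedule. We split the sum in (11) at $t_1=\lceil\varepsilon^{-9/8}\rceil$.

*Size of the weights.* For a leaf $l$, let $f_l=E[b_{0,l,n}]$ and $\theta_l=\Pr(b_{0,l,n}>0)$. The budget gives $\sum_l\theta_l\le1$. By (8) and (9), $\delta=O(\varepsilon)$ and every weight has variance $O(\varepsilon^2)$. Applying (8) to the complement of $\{l\}$ gives $f_l\ge c\varepsilon$. The Cauchy–Schwarz inequality then gives

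$$\theta_l\ge \frac{f_l^2}{f_l^2+C\varepsilon^2}\ge c.$$

As $d\ge2$, this also implies $\theta_l\le1-c$. The variance of $b_{0,l,n}$ is at least $(1-\theta_l)f_l^2$, so $f_l=\Theta(\varepsilon)$. By (9), $E[b_{l,0,n}]=f_l+O(\varepsilon)$. Hence $E\|\mathbf A_t\|^2=O(\varepsilon^2)$ and

$$E\|\boldsymbol\sigma_t\mathbf A_t\|\le C\varepsilon\sqrt{g_t}.\tag{13}$$

Averaging (12) over $t<\lfloor1/\mu\rfloor$, with (7) and (13), improves the estimate of the mean to $E[b_{l,0,n}]=f_l+O(\varepsilon^2)$. Thus $E[\mathbf A_t]=-\boldsymbol\Lambda+O(\varepsilon^2)$, where $\boldsymbol\Lambda$ is the Laplacian of the star with link weights $f_l$.

*The terms with $t<t_1$.* Let $N=\lceil\varepsilon^{-1/2}\rceil$. By (7), some $t$ satisfies $g_t+g_{t+N}+N^{-1}\sum_{j<N}g_{t+j}=O(\varepsilon^2)$. Summing (12) over this window gives

$$E\Big\|\sum_{j<N}\mathbf1^T\mathbf A_{t+j}\Big\|=O(\varepsilon+N\varepsilon^2)=O(\varepsilon).$$

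By stationarity, this holds for every window of length $N$. Entry $l$ of the sum is $X-Y$, where $X$ and $Y$ are the window sums of $b_{0,l,n}$ and $b_{l,0,n}$. They are independent, so $E|X-EX|$ and $E|Y-EY|$ are at most $2E|X-Y|=O(\varepsilon)$.

The product $\mathbf W$ over a window differs from $\mathbf I+\sum_j\mathbf A_{t+j}$ by at most $C(\sum_j\|\mathbf A_{t+j}\|)^2$. Consequently,

$$E\|\mathbf W-e^{-N\boldsymbol\Lambda}\|=O(\varepsilon+N^2\varepsilon^2)=O(\varepsilon).$$

In the maximum-row-sum norm, errors in a product of stochastic matrices at most add. An incomplete window contributes $O(N\varepsilon)$. For $t<t_1$, therefore,

$$g_t=\|e^{-t\boldsymbol\Lambda}-\mathbf J\|^2+O(\varepsilon^{3/8}).$$

In this range $\omega_t=(1+o(1))2\mu\bar\lambda$, and the nonzero eigenvalues of $\boldsymbol\Lambda$ are $\Theta(\varepsilon)$. Summing the geometric series gives

$$\sum_{t<t_1}\omega_tg_t=\mu\bar\lambda\operatorname{tr}\{\boldsymbol\Lambda^+\}+o(\varepsilon^2)=\frac{\mu\bar\lambda d}K\sum_l\frac1{f_l}+o(\varepsilon^2).\tag{14}$$

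Here $\boldsymbol\Lambda^+$ is the pseudoinverse. We used the fact that $K\operatorname{tr}\{\boldsymbol\Lambda^+\}$ is the sum of the effective resistances over all unordered pairs of nodes [14].

*The terms with $t\ge t_1$.* We use a convexity argument of the kind familiar from broadcast scheduling [15]. Fix a leaf $l$, and let $\psi_t$ be the conditional mean of $\sigma_{t,l}$ given the hub's whole row sequence. By independence, (12), and (13),

$$\psi_{t+1}-\psi_t=b_{0,l,n-t-1}-f_l+e_t,\qquad E|e_t|\le C(\varepsilon^2+\varepsilon\sqrt{g_t}).$$

Now let $N$ be any fixed integer. Suppose that the hub consults $l$ exactly $Z$ times in a window of length $N$. These consultations cut the window into at most $Z+1$ runs. On each run, $\psi_t$ is affine with slope $-f_l$, up to an error bounded by the window sum of $|e_t|$.

An affine sequence of length $r$ with this slope has sum of squares at least $f_l^2(r^3-r)/12$, the value obtained by centering it. The run lengths satisfy $\sum r=N$ and $\sum r^3\ge N^3/(Z+1)^2$. Since $EZ=N\theta_l$, Jensen's inequality gives

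$$\frac1N\sum_{j<N}E[\sigma_{t+j,l}^2]\ge\frac1N\sum_{j<N}E[\psi_{t+j}^2]\ge\frac{f_l^2}{12}\Big[\Big(\theta_l+\frac1N\Big)^{-2}-1\Big]-C_N\varepsilon\sum_{j<N}E|e_{t+j}|,$$

where $C_N$ may depend on $N$.

Multiply by $\omega_t$ and sum over $t\ge t_1$. We have $\sum_{t\ge t_1}\omega_t\to1$ and $\omega_{t+j}/\omega_t\to1$ uniformly for $j<N$. The error terms total $O(\varepsilon^3)$ for fixed $N$, because $\sum_t\omega_t\sqrt{g_t}=O(\varepsilon)$. Letting $\mu\to0$ and then $N\to\infty$, and summing over the leaves, we obtain

$$\sum_{t\ge t_1}\omega_tg_t\ge\frac1{12K}\sum_lf_l^2(\theta_l^{-2}-1)-o(\varepsilon^2).\tag{15}$$

*Optimization.* Add (14) and (15) and minimize over each $f_l$. Up to $o(\varepsilon^2)$, the relative excess is at least

$$\frac{(\mu\bar\lambda)^{2/3}}K\Big(\frac{9d^2}{16}\Big)^{1/3}\sum_l(\theta_l^{-2}-1)^{1/3}.$$

This decreases in each $\theta_l$, so we may assume $\sum_l\theta_l=1$. Then $1-\theta_l$ and $1+\theta_l$ are sums of $d-1$ and $d+1$ of the probabilities. The arithmetic–geometric mean inequality gives $\prod_l(1\pm\theta_l)\ge(d\pm1)^d\prod_l\theta_l$. Hence $\prod_l(\theta_l^{-2}-1)\ge(d^2-1)^d$. By the same inequality, the last sum is at least $d(d^2-1)^{1/3}$. This proves the lower bound.

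*Attainment.* Consider the stated round-robin schedule with any starting position. Let $\boldsymbol\sigma_t^*$ be the periodic sequence with increments $\mathbf1^T\mathbf A_t$ and zero time average. Its hub entry is zero. Its leaf entries are the numbers $f(j-\frac{d-1}2)$, $0\le j<d$, in some order. Thus $\|\boldsymbol\sigma_t^*\|^2=f^2d(d^2-1)/12$.

The leaf rows of $\mathbf A_t$ are constant, so $\boldsymbol\sigma_t^*\mathbf A_t$ sums to zero over a period. The vector $\tilde{\mathbf u}_t=\mathbf u_t-\boldsymbol\sigma_t^*/K$ has zero sum and satisfies

$$\tilde{\mathbf u}_{t+1}=\tilde{\mathbf u}_t(\mathbf I+\mathbf A_t)+\boldsymbol\sigma_t^*\mathbf A_t/K.$$

Hence $\tilde{\mathbf u}_{t+d}=\tilde{\mathbf u}_t\mathbf W+O(\varepsilon^3)$, where $\mathbf W$ is the product over a period. By (10), $\tilde{\mathbf u}_t=O(\varepsilon^2)$ for $t\ge t_1$. For these $t$,

$$g_t=\frac{f^2d(d^2-1)}{12K}+o(\varepsilon^2).$$

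So (15) is an asymptotic equality with $f_l=f$ and $\theta_l=1/d$. These values give equality in the optimization step. ∎

## 5. Conclusion

We determined how far the RC-DLMS algorithm can be improved by redesigning its neighbor selection and weights. Under *A1–A3*, the optimal excess MSD on a fixed network has order $\mu^2$ when the shared signal has at least $\tau$ values, and order $\mu^{5/3}$ otherwise. With one consulted neighbor, $\tau$ is the least $T$ for which the network has a $T$-walk. The lower bounds concern the recursion (1)–(2) with nonnegative, data-independent weights and fixed step-size ratios. They do not cover algorithms that store additional estimates, time-varying step-sizes, or non-proportional regressor covariances.
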